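\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Osc}{\operatorname{Osc}}
\begin{document}

\title{The Number of Markov States Needed to Predict Video Starvation under Long-Range-Dependent Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starvation of a video stream under Long-Range-Dependent (LRD) traffic is often computed by replacing the traffic with a Markov Modulated Fluid Model (MMFM). We study how many states this needs when one stationary model, with arbitrary real rates, must serve all video durations in $[1,Z]$, and the Hurst parameter is $H\in(1/2,1)$. First we consider $L$-state models whose variance-time curve does not exceed that of fractional Brownian traffic. At critical load, and on average over dyadic durations, each of them underestimates the mean prefetch needed to avoid starvation by a factor of order at least $(u\log u)^{H-1/2}$, where $u=2+\log Z/\log L$. For large $Z$, an explicit family attains this order for every $L>4\log_2Z$. Then we drop the variance constraint and prove a dichotomy for self-similar traffic with stationary increments and integrable supremum. To reproduce the starvation probabilities at all playback rates, either $O(\log Z\log\log Z)$ states suffice for every fixed tolerance, or the least number of states lies between $Z^\gamma$ and $Z^2$ for every small tolerance, with $\gamma>0$. Stable L\'evy traffic is of the first kind. Every nonzero such traffic with a finite moment of order $1/H$, including fractional Brownian traffic, is of the second.
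\end{abstract}

\section{Introduction}

Video accounts for a large share of the load of fixed and mobile networks, and operators need to predict the Quality of Experience (QoE) of a viewer from the statistics of the throughput. Measurements show that interruptions of the playback strongly reduce user engagement \cite{dobrian}. Three related quantities describe the interruptions and the cost of preventing them:
\begin{itemize}
\item Starvation probability. The probability that the playout buffer runs out before the video ends.
\item Required prefetch. The least initial buffer content with which a given session would have had no starvation.
\item Start-up delay. The time spent collecting the initial buffer content.
\end{itemize}

Network traffic is Long-Range-Dependent (LRD) \cite{leland}, which makes these quantities hard to compute. Ye, El-Azouzi, Jimenez and Xu \cite{ye} replace the LRD input by a Markov Modulated Fluid Model (MMFM) with $L$ states, and obtain its transient QoE metrics from an eigenvalue problem of order $L$. The usual reason for such a replacement is that a small Markov chain can imitate a power-law autocorrelation: about $\log Z$ states cover all time scales between $1$ and $Z$.

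This raises three questions. Does a small model with the right autocorrelation predict the right starvation behaviour? If not, how fast can the error decrease with $L$? Could some other fitting method do better? We answer them for Hurst parameters $1/2<H<1$ and for stationary models that must serve all durations in $[1,Z]$. Nothing is assumed about the transition structure of the chain.

Theorems \ref{thm:var} and \ref{thm:star} answer the first two questions up to constant factors, at critical load. Among $L$-state models whose variance-time curve stays below that of fractional Brownian traffic, the best one underestimates the mean required prefetch, at its worst duration, by a factor of order
\[
(u\log u)^{H-1/2},\qquad u=2+\frac{\log Z}{\log L}.
\]
This holds for large $Z$ and all $L>4\log_2Z$. In particular, if such a model has $Z^{o(1)}$ states, then for most dyadic durations there is a threshold at which it predicts a starvation probability near $0$, while the true value is near $1$.

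Theorem \ref{thm:dich} answers the third question for all self-similar traffic with stationary increments and integrable supremum. The number of states needed to reproduce the starvation probabilities at all playback rates is either at most nearly logarithmic in $Z$ for every tolerance, or polynomial in $Z$ for every small tolerance. Nonzero traffic with finite variance is always in the polynomial case. The classical superposition of one two-state source per time scale \cite{andersen} has a state space that is exponential in the number of scales. For such traffic, no fitting method avoids this growth.

\section{Related works}

Starvation probabilities and start-up thresholds are studied for short-memory inputs in \cite{parandeh,xu}, and for a given MMFM in \cite{ye}. Fractional Brownian traffic was introduced in queueing by Norros \cite{norros}. Aggregated heavy-tailed sources converge either to this process or to a stable L\'evy motion \cite{taqqu,mikosch}. Theorem \ref{thm:dich} separates these two limits by the size of their Markov models.

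There are two classical ways to imitate LRD with a finite chain. Andersen and Nielsen \cite{andersen} superpose two-state sources. Robert and Le Boudec \cite{robert} and Feldmann and Whitt \cite{feldmann} use one state per time scale. Our optimal family interpolates between the two. Grossglauser and Bolot \cite{grossglauser} argue that correlations beyond a finite horizon are irrelevant to a given finite buffer. This is compatible with our results, which concern one model used over a wide range of horizons. Approximation of the whole law of a process by hidden Markov models is considered in \cite{finesso}.

It is known that second-order statistics do not determine queueing performance. Hajek and He \cite{hajek} compare inputs with the same mean and autocorrelation. Taqqu and Levy \cite{taqqu} show that one heavy-tailed renewal source fluctuates on a smaller scale than its standard deviation. Clegg \cite{clegg} finds empirically that several Markov models of LRD miss the queueing behaviour of real traces. These works examine particular models. We know of no earlier bound on the queueing error that holds for all chains with a given number of states.

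Our proofs use two known ideas: the resolvent martingale approximation \cite{kipnis,maxwell}, and the fact that a bounded entropy can change appreciably at only a few scales, as in \cite{hochman,tao}. The classical results that we use by name, such as de Finetti's theorem and the Marcinkiewicz--Zygmund strong law, can be found in \cite{kallenberg}.

Section \ref{model} sets up the model, and Section \ref{QSM} develops the tools. Section \ref{PAQ} states the results on the QoE, and Section \ref{star} constructs the optimal sources. Section \ref{clc} concludes. The two longer proofs are in the Appendix.

\section{System Model Description}
\label{model}

A player starts with $x$ frames and plays $\mu$ frames per unit time for a duration $T$. Let $A(t)$ be the amount received during the first $t$ units of playback, and let $\lambda$ be the mean arrival rate. We call $Y(t)=\lambda t-A(t)$ the \emph{deficit}, and we put $c=\mu-\lambda$. Until the first starvation, the buffer holds $x-Y(t)-ct$ frames. The required prefetch and the starvation probability are therefore
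\begin{equation}
M^Y(c,T)=\sup_{0\le t\le T}\big(Y(t)+ct\big),\qquad P\{M^Y(c,T)>x\}.
\end{equation}
The load is \emph{critical} when $c=0$. Playback starts in the stationary regime, so we ignore the bias that prefetching puts on the initial state.

Throughout, $1/2<H<1$. By \emph{self-similar traffic} we mean a c\`adl\`ag process $Y$ with stationary increments, such that $Y(a\,\cdot)$ has the law of $a^HY$ for all $a>0$, and $E\sup_{t\le1}|Y(t)|<\infty$. Such a process is almost surely continuous at each fixed time. The main example is fractional Brownian motion, with $EY(t)^2=t^{2H}$. Its mean required prefetch at critical load is a positive constant times $T^H$.

An MMFM is a continuous-time Markov chain $X$ on $L$ states with generator $Q$, started from a stationary law $\pi$, with an arrival rate $\lambda_i$ in each state $i$. Its deficit is
\[
S(t)=\int_0^tf(X(s))\,ds,\qquad f(i)=\lambda-\lambda_i .
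\]
The chain need not be reversible or irreducible. As is usual with Gaussian traffic, we let the rates and $c$ be arbitrary reals. The lower bounds thus cover models with nonnegative rates, while the constructions use the extra freedom.

The durations of interest are $1\le T\le Z$, where $Z=2^K$ for an integer $K\ge1$. We consider two requirements on a model. The first is one half of a variance-time fit:
\begin{equation}
\label{var}
E\,S(t)^2\le t^{2H}\qquad\text{for }0<t\le Z .
\end{equation}
For $t\le1$ it follows from $Ef(X(0))^2\le1$. A constant factor on the right can be absorbed into $f$.

The second requirement concerns starvation only. A model is \emph{$\varepsilon$-accurate} on $[1,Z]$ if, for all $T\in[1,Z]$ and all real $c$ and $x$,
\begin{equation}
\label{acc}
P\{M^S(c,T)>x+\varepsilon T^H\}-\varepsilon\;\le\;P\{M^Y(c,T)>x\}\;\le\;P\{M^S(c,T)>x-\varepsilon T^H\}+\varepsilon .
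\end{equation}
In other words, the two laws of $M(c,T)/T^H$ are within L\'evy distance $\varepsilon$. This is weaker than asking all starvation probabilities to agree within $\varepsilon$. We write $L(Z,\varepsilon)$ for the least number of states of an $\varepsilon$-accurate MMFM. Since $M^S(c,T)-cT\to S(T)$ as $c\to\infty$, and likewise for $Y$, accuracy also puts the laws of $S(T)/T^H$ and $Y(T)/T^H$ within L\'evy distance $\varepsilon$.

The letter $C$ denotes positive constants that may change from line to line. Under \eqref{var} they depend only on $H$. In statements about \eqref{acc} they may also depend on $Y$ and $\varepsilon$.

\section{Analysis of the Queuing System Model}
\label{QSM}

\subsection{Entropy across Time Scales}

For a time interval $I$, let $\nu_I(i)$ be the fraction of $I$ spent in state $i$. Let $\Ent$ be the Shannon entropy and $D$ the relative entropy, and put $h(t)=E\,\Ent(\nu_{[0,t]})$. If $I$ is partitioned into intervals $I'$, then
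\begin{equation}
\label{chain}
\sum_{I'}\frac{|I'|}{|I|}\,D(\nu_{I'}\|\nu_I)=\Ent(\nu_I)-\sum_{I'}\frac{|I'|}{|I|}\,\Ent(\nu_{I'}).
\end{equation}
By concavity, this quantity increases when the partition is refined. If $|I|=T$ and all pieces have length $t$, its mean is $h(T)-h(t)$. Hence $h$ is nondecreasing along the powers of two, and its total increase is at most $\log L$.

For a function $w$ of the state, we measure its variability over $I$ by
\[
G_I(w)=\sum_{i,j}\nu_I(i)\nu_I(j)\,|w(i)-w(j)| .
\]
The first lemma says that a slowly varying function of the state cannot start to vary unless the entropy grows.

\begin{lem}
\label{gini}
If $w$ takes its values in an interval of length $a$, and $t\le T$ are powers of two, then
\[
E\,G_{[0,T]}(w)\le E\,G_{[0,t]}(w)+a\,\big(h(T)-h(t)\big).
\]
\end{lem}
\begin{proof}
With $p_I=\nu_I\{w>y\}$ we have $G_I(w)=\int2p_I(1-p_I)\,dy$, where $y$ ranges over the interval of values. Cut $I=[0,T]$ into pieces $I'$ of length $t$, and let a bar denote the average over the pieces. Since $p_I=\overline{p_{I'}}$, Pinsker's inequality gives
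\[
2p_I(1-p_I)-\overline{2p_{I'}(1-p_{I'})}=2\,\overline{(p_{I'}-p_I)^2}\le\overline{D(\nu_{I'}\|\nu_I)} .
\]
Integrate over $y$, take expectations and use \eqref{chain}.
\end{proof}

\subsection{The Predicted Deficit Rate}

The function $v_t=(\mathrm{Id}-tQ)^{-1}f$ is the deficit rate that the state predicts over an exponential horizon of mean $t$. We normalize it as $w_t=t^{1-H}v_t$. For a function $w$ of the state, put
\[
\Osc_I(w)=\frac1{|I|}\sup_{I'\subset I}\Big|\int_{I'}w(X(s))\,ds\Big|,
\]
where the supremum is over subintervals.

\begin{lem}
\label{pred}
Assume \eqref{var}, and let $t\le T\le Z$ be powers of two. Then $\|\sup_{s\le T}|S(s)|\|_2\le CT^H$ and $\|w_t(X(0))\|_2\le C$. Moreover,
\begin{align}
\|w_t(X(s))-w_t(X(0))\|_2&\le C(s/t)^{1/2}&&(s\le t),\label{slow}\\
\|\Osc_I(w_t)\|_2&\le C(t/|I|)^{1-H}&&(|I|\le Z),\label{osc}\\
\Big\|\sup_{s\le T}\Big|S(s)-\int_0^sv_t(X(r))\,dr\Big|\Big\|_2&\le Ct^H(T/t)^{1/2}.\label{rem}
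\end{align}
\end{lem}
\begin{proof}
Let $U$ be continuous with stationary increments, and suppose $\|U(s)\|_2\le s^H$ for $s\le s_0$. Dyadic chaining gives
\begin{equation}
\label{chaining}
\Big\|\sup_{s\le s_0}|U(s)|\Big\|_2\le\sum_{i\ge0}2^{i/2}(2^{-i}s_0)^H\le Cs_0^H .
\end{equation}
This proves the first claim.

Write $v=v_t$, and use the inner product of $L^2(\pi)$. Let $\tau$ be an independent exponential time of mean $t$. Since $E(\tau-r)^+=te^{-r/t}$,
\[
ES(\tau)^2=2t\int_0^\infty e^{-r/t}\langle f,e^{rQ}f\rangle\,dr=2t^2\langle f,v\rangle .
\]
Also $\|S(r)\|_2\le(1+r/t)t^H$ for all $r$, so $\langle f,v\rangle\le Ct^{2H-2}$. Now $\langle f,v\rangle=\|v\|_2^2+t\langle v,-Qv\rangle$, and both terms are nonnegative. This bounds $\|w_t\|_2$. It also shows that the martingale $W(s)=v(X(s))-v(X(0))-\int_0^sQv(X(r))\,dr$ satisfies
\[
EW(s)^2=2s\langle v,-Qv\rangle\le C(s/t)\,t^{2H-2}.
\]
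Put $U(s)=\int_0^sv(X(r))\,dr$. As $f-v=-tQv$,
\begin{equation}
\label{mart}
S(s)-U(s)=t\,\big[W(s)-v(X(s))+v(X(0))\big].
\end{equation}

For $s\le t$ we have $\|U(s)\|_2\le Cst^{H-1}\le Cs^H$. Then \eqref{mart} gives \eqref{slow}, because $H>1/2$. For $t\le s\le Z$, \eqref{mart} gives $\|U(s)\|_2\le s^H+Ct^H(s/t)^{1/2}\le Cs^H$. So \eqref{osc} follows from \eqref{chaining}.

At the multiples of $t$, the bound \eqref{rem} follows from \eqref{mart}, Doob's inequality, and $\|\max_{i\le n}|\xi_i|\|_2\le\sqrt n\max_i\|\xi_i\|_2$. Between these times we apply \eqref{chaining} to $S$ and $U$ on each of the $T/t$ blocks, and bound the maximum over the blocks in the same way.
\end{proof}

\subsection{Reduction to Finitely Many Tests}

Let $Y$ be self-similar traffic. A \emph{test} is a bounded Lipschitz function of $S(T)$ or of $M^S(c,T)$, where $c$ and $T>0$ are rational. A \emph{mixture} of MMFMs is obtained by first drawing an MMFM at random and then running it.

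\begin{lem}
\label{tests}
For each $\varepsilon>0$ there are finitely many tests and an $\varepsilon'>0$ with the following property. Let $S$ be a mixture of MMFMs with at most $L_0$ states each. Suppose that, for $0\le k<K$, the mean of each test under $2^{-kH}S(2^k\cdot)$ is within $\varepsilon'$ of its mean under $Y$. Then $L(Z,\varepsilon)\le CL_0\log(2K)$.
\end{lem}
\begin{proof}
Let $S^n$ be c\`adl\`ag processes with stationary increments. Suppose that $S^n(T)$ and $M^{S^n}(c,T)$ converge in law to $Y(T)$ and $M^Y(c,T)$ for all rational $c$ and $T>0$. We claim that $S^n$ satisfies \eqref{acc} on $[1,2]$ for large $n$.

It suffices to consider $T_n\to T\in[1,2]$ and $c_n\to c\in[-\infty,\infty]$. The functional $M$ is nondecreasing in both arguments. So $M^{S^n}(c_n,T_n)$ converges in law to $M^Y(c,T)$ if $c$ is finite, and to $0$ if $c=-\infty$. If $c=+\infty$, then for any fixed $c'$ and large $n$,
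\[
S^n(T_n)\le M^{S^n}(c_n,T_n)-c_nT_n\le M^{S^n}(c',T_n)-c'T_n .
\]
The right side converges in law to $M^Y(c',T)-c'T$, which decreases to $Y(T)$ as $c'\to\infty$. For rational $T'>T$ and $s>T'-T$, the left side is eventually at least $S^n(T')$ minus a copy of $M^{S^n}(0,s)$. Letting $s\to0$, we see that the middle term converges in law to $Y(T)$. The same three limits hold for the constant sequence $Y$, which proves the claim.

Countably many tests determine the convergence in law assumed above. So there are finitely many tests, and an $\varepsilon'$, such that agreement within $2\varepsilon'$ implies \eqref{acc} on $[1,2]$. Now draw $\lceil C\log(2K)\rceil$ independent components of the mixture, and give them equal weights. This is one MMFM, on the disjoint union of the state spaces. By Hoeffding's inequality and a union bound, some outcome changes the mean of every test at each of the $K$ scales by at most $\varepsilon'$. By self-similarity, this MMFM is accurate on each $[2^k,2^{k+1}]$.
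\end{proof}

\section{Performance Analysis of the Quality of Experience}
\label{PAQ}

\subsection{The Required Prefetch under a Variance Fit}

\begin{thm}
\label{thm:var}
Let $1/2<H<1$, $Z=2^K$, $L\ge2$ and $u=2+\log Z/\log L$. Every MMFM with at most $L$ states that satisfies \eqref{var} has
\begin{equation}
\label{main}
\frac1K\sum_{k=1}^K2^{-kH}\,E\sup_{t\le2^k}|S(t)|\;\le\;\frac{C}{(u\log u)^{H-1/2}} .
\end{equation}
In particular, the same bound holds for the average of $2^{-kH}E\,M^S(0,2^k)$.
\end{thm}

The proof is in the Appendix. Its guiding picture is that a chain with few states can be active on few time scales at once. If each scale is active for a fraction $q$ of the time, then recording which scales are active costs about $q\log(1/q)$ units of entropy per scale. This forces $q\lesssim1/(u\log u)$. The variance at scale $T$ is then carried by rare events. A typical session meets only events of duration about $qT$ or less, and their size is about $q^{H-1/2}T^H$ or less.

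\begin{cor}
\label{cor}
Consider MMFMs satisfying \eqref{var}, at critical load.
\begin{itemize}
\item[1.] If $E\,M^S(0,T)\ge\beta T^H$ on $[1,Z]$ for some $\beta>0$, and $L\ge2$, then $L\ge Z^\gamma$, where $\gamma>0$ depends only on $H$ and $\beta$.
\item[2.] Let $Z\to\infty$ with $L=Z^{o(1)}$. There are thresholds $x(T)$ such that, uniformly over all but $o(K)$ of the durations $T=2,4,\dots,2^K$, the starvation probability tends to $0$ in the model and to $1$ under fractional Brownian traffic.
\end{itemize}
\end{cor}
\begin{proof}
In the first case \eqref{main} bounds $u$. In the second case the right side of \eqref{main}, say $b$, tends to $0$. All but a fraction $\sqrt b$ of the durations have $E\,M^S(0,T)\le\sqrt b\,T^H$. Take $x(T)=b^{1/4}T^H$. The model gives a probability of at most $b^{1/4}$. The true probability is $P\{M^Y(0,1)>b^{1/4}\}$, which tends to $1$ because the supremum of fractional Brownian motion is almost surely positive.
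\end{proof}

The first part also applies to bounded traffic. Take $N$ independent copies of a stationary source whose rate lies in $[0,1]$ and whose deficit has variance of order $T^{2H}$. Divide the total deficit by $\sqrt N$. If $V$ is its variance at time $T$, its fourth moment is at most $3V^2+T^2V/N$. By H\"older's inequality, the mean of its positive part is then at least $T^H/C$ for $1\le T\le N^{1/(2-2H)}$. So a variance-fitted model that predicts the mean required prefetch within a constant factor needs at least a fixed power of $\min(N,Z)$ states.

\subsection{The Probability of Starvation under an Arbitrary Fit}

One might give up the variance and fit the starvation probabilities directly. The next theorem says when this helps.

A \emph{burst representation} of $Y$ is an infinite exchangeable sequence of pairs $(s_i,m_i)$, with $m_i\ge\max(0,s_i)$, that has the two properties below. Here $\Sigma_k=s_1+\dots+s_k$.
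\begin{itemize}
\item For each $k$, $\Sigma_k$ has the law of $Y(k)$.
\item For all $k$ and $c$, the variable $M_k(c)=\max_{1\le i\le k}(\Sigma_{i-1}+m_i+ci)$ can be coupled with $M^Y(c,k)$ so that they differ by at most $|c|$.
\end{itemize}
In burst $i$ the deficit rises by $m_i$ and then falls by $m_i-s_i$. The definition says that starvation statistics cannot tell $Y$ from conditionally independent bursts.

\begin{thm}
\label{thm:dich}
Let $Y$ be self-similar traffic as defined in Section \ref{model}, with $1/2<H<1$. Exactly one of the following holds.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, $L(Z,\varepsilon)=O(\log Z\log\log Z)$.
\item[(b)] There are $\varepsilon_0,\gamma>0$ such that, for every $\varepsilon<\varepsilon_0$ and all large $Z$, $\;Z^\gamma\le L(Z,\varepsilon)\le Z^2$.
\end{itemize}
Case (a) holds if and only if $Y$ has a burst representation. In particular, it holds for stable L\'evy motion of index $1/H$. Case (b) holds whenever $0<E|Y(1)|^{1/H}<\infty$. If $EY(1)^2<\infty$, the upper bound improves to $O(Z\log\log Z)$.
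\end{thm}

The proof is in the Appendix. The order $1/H$ in the moment condition cannot be lowered, since stable L\'evy motion has finite moments of all smaller orders.

\subsection{The Distribution of the Start-up Delay}

When the rates are nonnegative, $x$ frames are collected by time $T$ exactly when $A(T)\ge x$. So the start-up delay is described by the one-dimensional laws of the deficit. If $0<E|Y(1)|^{1/H}<\infty$, the lower bound $Z^\gamma$ already holds for models that reproduce only these laws. That is, it holds when $S(T)/T^H$ is within a small enough L\'evy distance of $Y(1)$ for all $T\in[1,Z]$. To see this, keep only the coordinate $s_i$ in Steps 2 and 4 of the proof of Theorem \ref{thm:dich}.

\section{The Star-Shaped MMFM Source}
\label{star}

We now show that Theorem \ref{thm:var} is sharp. Fix an integer $m\ge1$, and put $g=\lceil(K+3+\log_2m)/m\rceil$. Take $gm$ consecutive integers $k$, starting from $-\lceil\log_2(2m)\rceil$. They include $K$. Split them into $g$ groups of $m$.

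Each group has its own chain, with one idle state and $2m$ active states $(k,\pm)$. The chain moves from the idle state to $(k,\pm)$ at rate $2^{-k}/(2m)$, and returns at rate $2^{-k}$. It is reversible. The idle state has probability $1/2$, and each active state has probability $1/(4m)$. The deficit rate is $0$ in the idle state and $\pm\sqrt{2m}\,2^{k(H-1)}$ in $(k,\pm)$. The source is the sum of the $g$ independent chains, so it has $(2m+1)^g$ states.

\begin{propo}
\label{p1}
For every $m$, we have $ES(t)^2\le Ct^{2H}$ for all $t>0$, and $ES(t)^2\ge t^{2H}/C$ on $[1,Z]$.
\end{propo}
\begin{proof}
By symmetry, the expected rate of a chain is zero once it has visited its idle state. So the autocovariance of the total rate at lag $r$ is $\sum_k2^{2k(H-1)}e^{-r/2^k}$. The $k$-th term contributes to $ES(t)^2$ an amount comparable to $2^{2k(H-1)}\min(t^2,t2^k)$. The sum over all integers $k$ is at most $Ct^{2H}$. The term with $2^k\le t<2^{k+1}$ gives the lower bound.
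\end{proof}

\begin{propo}
\label{p2}
For $1\le T\le Z$, we have $E\,M^S(0,T)\ge m^{1/2-H}\,T^H/C$.
\end{propo}
\begin{proof}
Choose $k$ such that $\kappa=T2^{-k}/(2m)$ lies in $[1,2)$. This $k$ belongs to one of the groups. Let $J$ count the sojourns in $(k,+)$ or $(k,-)$ that start in $(0,T/2]$ and last at least $2^k$. Then $EJ=\kappa/(2e)$. The starts have intensity at most $2^{-k}/m$, so $J$ is dominated by a Poisson variable of mean $\kappa$. Hence $P\{J\ge1\}\ge(EJ)^2/(\kappa+\kappa^2)\ge1/C$.

Given the trajectories without their signs, $S(T)=\sum_i\pm a_i$, with one independent fair sign per sojourn. Therefore $ES(T)^+=\frac12E|S(T)|\ge\frac12E\max_ia_i$. On $\{J\ge1\}$ we have $\max_ia_i\ge\sqrt{2m}\,2^{kH}\ge m^{1/2-H}T^H/C$.
\end{proof}

\begin{thm}
\label{thm:star}
Let $1/2<H<1$, $Z=2^K$ with $K\ge7$, $L>4K$ and $u=2+\log Z/\log L$. There is a reversible MMFM with at most $L$ states that satisfies \eqref{var} and, for all $T\in[1,Z]$,
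\[
ES(T)^2\ge\frac{T^{2H}}C,\qquad E\,M^S(0,T)\ge\frac{T^H}{C\,(u\log u)^{H-1/2}} .
\]
\end{thm}
\begin{proof}
Take $m=\lceil C_0u\log u\rceil$, where $C_0$ is a large absolute constant. If $m\le K$, then $g\le3K/m$, and the logarithm of the number of states is at most
\[
(3K/m)\log(3m)\le(K\log2)/u\le\log L.
\]
If $m>K$, use $m=2K$ instead. Then $g=1$, and there are $4K+1\le L$ states. In both cases $m\le Cu\log u$. Apply Propositions \ref{p1} and \ref{p2}, and divide the rates by a constant.
\end{proof}

With $m=1$ the source is a superposition of one small chain per time scale, as in \cite{andersen}, and its error factor is bounded. With $m=2K$ it is a single star, as in \cite{robert}, and its error factor is of order $(\log Z)^{H-1/2}$. All members of the family have the same variance-time curve on $[1,Z]$, up to constants.

\section{Conclusion}
\label{clc}

We have measured the cost of replacing LRD traffic by one stationary Markov fluid model over a range of video durations. Under a variance fit and at critical load, the least possible error in the mean required prefetch is now known up to constants. Under an arbitrary fit, self-similar traffic needs either a nearly logarithmic or a polynomial number of states, and nonzero traffic with finite variance needs the latter. For such traffic, a small MMFM should be refitted for each range of file sizes. We have not determined the best exponent $\gamma$ in Theorem \ref{thm:dich}, even for fractional Brownian traffic.

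\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:var}}

By Lemma \ref{pred}, each term of the sum in \eqref{main} is at most $C$. We may therefore assume that $u$ exceeds a large constant depending on $H$. Put
\[
\delta=1/u,\qquad n=\lfloor\tfrac14\log_2u\rfloor,\qquad\eta=\frac{1-H}{12},\qquad a=\delta^{-1/2+\eta},\qquad\kappa=1+\Big\lceil\frac4{1-H}\Big\rceil .
\]
Then $\log L\le K\delta$, $\;2^{-4n}\le16\delta$ and $u\le K+2$. We write $\int_Iw$ for $\int_Iw(X(s))\,ds$.

\emph{Step 1: windows of scales.} A window is a set $\mathcal J=\{j_0,\dots,j_0+n-1\}$, where $j_0\ge0$ is a multiple of $n$ and $j_0+\kappa n\le K$. We attach to it
\[
t_-=2^{j_0-8n},\qquad\ell=2^{j_0+2n},\qquad t_+=2^{j_0+\kappa n},\qquad\Delta=h(t_+)-h(t_-).
\]
There are at most $K/n$ windows. Each octave lies in at most $\kappa+8$ of the ranges $[t_-,t_+]$, so
\begin{equation}
\label{budget}
\sum_{\mathcal J}\Delta\le C\log L\le CK\delta .
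\end{equation}

Fix a window. Let $B$ be the set of states at which $|w_{2^j}|>a$ for some $j\in\mathcal J$. Chebyshev's inequality gives $\pi(B)\le Cn\delta^{1-2\eta}$. Call an interval $I$ of length $\ell$ \emph{crowded} if $\nu_I(B)>\delta^\eta$, and \emph{calm} otherwise. Let $I_0=[0,\ell]$. By Markov's inequality,
\begin{equation}
\label{crowd}
P\{I_0\text{ is crowded}\}\le Cn\delta^{1-3\eta}.
\end{equation}

\emph{Step 2: the entropy cost of visits to $B$.} Suppose that $I_0$ is calm. Select the maximal dyadic subintervals $I$ of $I_0$ with $\nu_I(B)>1/2$. They are disjoint proper subintervals. They cover the time spent in $B$ up to a null set, because the path is piecewise constant. The dyadic parent $\hat I$ of a selected $I$ has $\nu_{\hat I}(B)\le1/2$. If $I_0$ is crowded, select nothing. Let $p_k$ be the expected fraction of $I_0$ covered by selected intervals of length $2^k$.

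For a selected $I$, merging the states into $B$ and its complement gives
\[
D(\nu_I\|\nu_{I_0})\ge\tfrac12\log(\delta^{-\eta})-\log2\ge n/C .
\]
Partition $I_0$ into the selected intervals of length at least $t_-$ and, elsewhere, intervals of length $t_-$. This partition is coarser than the one into intervals of length $t_-$. Taking expectations in \eqref{chain}, we obtain
\begin{equation}
\label{mass}
\sum_{k:\,t_-\le2^k<\ell}p_k\le C\,\frac{h(\ell)-h(t_-)}n\le\frac{C\Delta}n .
\end{equation}

\emph{Step 3: one predictor.} Fix $j\in\mathcal J$. Put $t=2^j$ and $w=w_t$. Write $w=b+e$, where $b$ is $w$ clipped to $[-a,a]$. Both $b$ and $e$ are $1$-Lipschitz functions of $w$, and $e$ vanishes outside $B$. We have $E\Osc_{I_0}(w)\le\alpha_1+\alpha_2+\alpha_3$, where
\[
\alpha_1=E[\Osc_{I_0}(w);\text{crowded}],\qquad\alpha_2=E[\Osc_{I_0}(e);\text{calm}],\qquad\alpha_3=E\Big[\frac1\ell\int_{I_0}|b|;\text{calm}\Big].
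\]
Since $t/\ell\le2^{-n}\le2\delta^{1/4}$, the Cauchy--Schwarz inequality with \eqref{osc} and \eqref{crowd} gives
\begin{equation}
\label{a1}
\alpha_1\le C\,(n\delta^{1-3\eta})^{1/2}\,\delta^{3\eta}\le C\sqrt n\,\delta^{1/2+\eta}.
\end{equation}

If $I_0$ is calm, then $\ell\Osc_{I_0}(e)\le\sum_I|I|\Osc_I(e)$, where the sum is over the selected intervals. Consider those of length $2^k$.
\begin{itemize}
\item If $k\ge j$, we use $\Osc_I(e)\le\Osc_I(w)+a$. By Cauchy--Schwarz and \eqref{osc}, these intervals contribute at most $C\sqrt{p_k}\,2^{-(1-H)(k-j)}+ap_k$ to $\alpha_2$.
\item If $k<j$, we use the fact that $e$ vanishes on at least half of $\hat I$. It gives $\int_{\hat I}|e|\le2|\hat I|\,G_{\hat I}(e)$, and so $\Osc_I(e)\le4G_{\hat I}(w)$. By Cauchy--Schwarz and \eqref{slow}, these intervals contribute at most $C\sqrt{p_k}\,2^{-(j-k)/2}$.
\end{itemize}
The terms with $2^k<t_-$ sum to at most $C2^{-4n}\le C\delta$. Using \eqref{mass} and $1-H<1/2$, we get
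\begin{equation}
\label{a2}
\alpha_2\le C\sum_{k:\,t_-\le2^k<\ell}\sqrt{p_k}\,2^{-(1-H)|k-j|}+Ca\Delta+C\delta .
\end{equation}

To bound $\alpha_3$, cut $I_+=[0,t_+]$ into intervals of length $\ell$, and let $\mathcal N$ be the union of the calm ones. By stationarity, $\alpha_3=E\int_{\mathcal N}|b|/t_+$. If $\bar b$ is the time average of $b$ over $I_+$, then
\[
\int_{\mathcal N}|b|\le\Big|\int_{\mathcal N}b\Big|+2\int_{I_+}|b-\bar b|\le\Big|\int_{I_+}w-\int_{I_+\setminus\mathcal N}w-\int_{\mathcal N}e\Big|+2t_+G_{I_+}(b).
\]
Divide by $t_+$ and take expectations. By \eqref{osc}, the first integral on the right contributes at most $C(t/t_+)^{1-H}\le C2^{-4n}\le C\delta$. The next two contribute at most $\alpha_1$ and $\alpha_2$. By Lemma \ref{gini} and \eqref{slow},
\[
EG_{I_+}(b)\le C(t_-/t)^{1/2}+2a\Delta\le C\delta+2a\Delta.
\]
Hence
\begin{equation}
\label{a3}
\alpha_3\le\alpha_1+\alpha_2+C\delta+4a\Delta .
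\end{equation}

\emph{Step 4: summation over the scales.} The sum in \eqref{mass} has $10n$ terms, so $\sum_k\sqrt{p_k}\le C\sqrt\Delta$ over the same range. Adding \eqref{a1}--\eqref{a3} over $j\in\mathcal J$ gives
\[
\sum_{j\in\mathcal J}E\Osc_{I_0}(w_{2^j})\le C\big(\sqrt\Delta+na\Delta+n^{3/2}\delta^{1/2+\eta}\big).
\]
We add over the windows, using \eqref{budget} and Cauchy--Schwarz. Since $n$ is of order $\log(1/\delta)$,
\begin{equation}
\label{total}
\sum_{\mathcal J}\sum_{j\in\mathcal J}E\Osc_{I_0}(w_{2^j})\le CK\big(\sqrt{\delta/n}+n\delta^{1/2+\eta}\big)\le\frac{CK}{\sqrt{u\log u}} .
\end{equation}

Let $R$ be the power of two in $[u\log u,2u\log u)$. For $j\in\mathcal J$, put $t=2^j$ and $T=Rt$. Then $\ell\le T\le t_+\le Z$. Cutting $[0,T]$ into intervals of length $\ell$ and using \eqref{rem}, we find
\[
T^{-H}E\sup_{s\le T}|S(s)|\le CR^{1/2-H}+R^{1-H}\,E\Osc_{I_0}(w_t).
\]
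By \eqref{total}, the sum of the left side over these durations is at most $CKR^{1/2-H}$. At most $Cn$ of the durations $2,4,\dots,2^K$ are not of this form. They contribute at most $Cn\le CK(\log u)/u\le CKR^{1/2-H}$. This proves \eqref{main}. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{thm:dich}}

Steps 1 and 3 construct mixtures that depend on a small parameter $\delta$, and check the hypothesis of Lemma \ref{tests}. In these steps, $o(\cdot)$ means convergence in probability as $\delta\to0$, uniformly in $Z$ and in the scale $2^k\le Z$. The constants do not depend on $\delta$, except in the final counts of states.

\emph{Step 1: the polynomial upper bound.} Draw a path of $Y$, and let $y_i=Y(i\delta)-Y((i-1)\delta)$ for $1\le i\le\lceil Z/\delta^2\rceil$. Put $r=\lceil Z^{2-2H}/\delta^2\rceil$. The chain moves at rate $r/\delta$ around a cycle, starting from a uniform state. Slot $i$ consists of $r$ consecutive states with deficit rate $y_i/\delta$. It lasts $\delta\Gamma_i$ and adds $y_i\Gamma_i$ to the deficit. The $\Gamma_i$ are independent of each other and of $Y$, with mean $1$ and variance $1/r$.

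A test at scale $2^k$ involves a duration $T$ of order $2^k$ and a drift with $|c|T\le CT^H$. With probability $1-O(\delta)$, the initial slot is followed by $\lceil2T/\delta\rceil$ slots before the cycle ends. Their values $y_i$ are the increments of a copy of $Y$. Over these slots,
\[
E\sum_i|y_i|\,|\Gamma_i-1|\le CT\delta^{H-1}r^{-1/2}\le C\delta^HT^H .
\]
By Kolmogorov's inequality, the slots end at their nominal times up to an error $o(T)$. The deficit is monotone within each slot. The two incomplete slots and the error in the horizon are negligible, because $Y$ is self-similar and almost surely continuous at fixed times.

So, up to $o(T^H)$, $S(T)$ equals $Y(T)$, and $M^S(c,T)$ equals the maximum of $Y(t)+ct$ over a grid of relative mesh $\delta/T$ in $[0,T]$. This maximum is $M^Y(c,T)+o(T^H)$, since $Y$ is c\`adl\`ag. The tests are therefore passed for a small fixed $\delta$. Lemma \ref{tests} gives $L(Z,\varepsilon)=O(Z^{3-2H}\log\log Z)$, which is at most $Z^2$ for large $Z$.

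If $EY(1)^2<\infty$, take $r=1$. Given $Y$, the partial sums of $y_i(\Gamma_i-1)$ form a martingale. Its second moment is at most $CT\delta^{2H-1}=o(T^{2H})$. Doob's inequality then replaces the estimate above, and we get $L(Z,\varepsilon)=O(Z\log\log Z)$.

\emph{Step 2: if (b) fails, a burst representation exists.} By Step 1, it is the lower bound that fails. So there are $\varepsilon_n$-accurate models on $[1,Z_n]$, with $L_n$ states, such that $\varepsilon_n\to0$, $Z_n\to\infty$ and $\log L_n/\log Z_n\to0$.

Choose integers $k_n\to\infty$ with $k_n(1+\log L_n)/\log Z_n\to0$. Cut $[1,Z_n]$ into ranges of $2k_n$ octaves. The total increase of $h$ is at most $\log L_n$, so its increase over one of these ranges tends to $0$. Rescale time so that the centre of this range becomes $1$, and rescale the deficit with exponent $H$. The resulting models $S^n$, with chains $X^n$, have two properties:
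\begin{itemize}
\item $h_n(2^k)-h_n(2^{-k})\to0$ for every $k$;
\item $S^n(T)$ and $M^{S^n}(c,T)$ converge in law to $Y(T)$ and $M^Y(c,T)$, for all $c$ and all $T>0$.
\end{itemize}

Let
\[
\xi^n(t)=\Big(S^n(t+1)-S^n(t),\ \sup_{0\le s\le1}\big(S^n(t+s)-S^n(t)\big)\Big).
\]
For a Lipschitz function $\varphi:\mathbb R^2\to[0,1]$, let $w^n(i)=E[\varphi(\xi^n(0))\mid X^n(0)=i]$. Put $d_n(s)=E|w^n(X^n(s))-w^n(X^n(0))|$. Stationarity and the Markov property give
\[
d_n(s)^2\le2E\big[w^n(X^n(0))\,\big(w^n(X^n(0))-w^n(X^n(s))\big)\big]\le2E|\varphi(\xi^n(0))-\varphi(\xi^n(s))| .
\]
For $s\le1$, each coordinate of $\xi^n(s)-\xi^n(0)$ is bounded in absolute value by the sum of two copies of $|S^n(s)|+M^{S^n}(0,s)$. By the second property, $\limsup_nd_n(s)$ tends to $0$ as $s\to0$. By Fatou's lemma, so does $\limsup_nEG_{[0,s]}(w^n)$.

Lemma \ref{gini} and the first property now give $EG_{[0,T]}(w^n)\to0$ for every power of two $T$. The function $d_n$ is subadditive. So, for each fixed $s>0$ and any power of two $T\ge2s$,
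\begin{equation}
\label{frozen}
d_n(s)\le\frac2s\int_0^sd_n(s')\,ds'\le\frac{2T}s\,EG_{[0,T]}(w^n)\longrightarrow0 .
\end{equation}

Take such functions $\varphi_1,\dots,\varphi_k$, with corresponding $w^n_1,\dots,w^n_k$. In $E\prod_{i\le k}\varphi_i(\xi^n(i-1))$, the Markov property replaces the last factor by $w^n_k(X^n(k-1))$. By \eqref{frozen}, we can then replace it by $w^n_k(X^n(0))$ with a vanishing error. Repeating this for the other factors gives
\[
E\prod_{i\le k}\varphi_i(\xi^n(i-1))-E\prod_{i\le k}w^n_i(X^n(0))\longrightarrow0 .
\]
The second expectation is symmetric in the $\varphi_i$. The sequences $(\xi^n(i-1))_{i\ge1}$ are tight, and any limit point $(s_i,m_i)_{i\ge1}$ is therefore exchangeable. Before the limit, $\Sigma_k=S^n(k)$ and $|M_k(c)-M^{S^n}(c,k)|\le|c|$. Hence the limit is a burst representation.

\emph{Step 3: a burst representation gives (a).} By de Finetti's theorem, the pairs $(s_i,m_i)$ are i.i.d.\ given a random law $\theta$. Let $z_i=m_i+(m_i-s_i)$ be the total movement in burst $i$. We first show that
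\begin{equation}
\label{qv}
E\Big(\sum_{i\le k}z_i^2\Big)^{1/2}\le Ck^H .
\end{equation}
Symmetrization and L\'evy's inequality, applied given $\theta$, yield $E\max_{j\le k}|\Sigma_j|\le CE|\Sigma_k|\le Ck^H$. Also $m_i\le M_k(0)+\max_{j\le k}|\Sigma_j|$ for $i\le k$. So $E\max_{i\le k}z_i\le Ck^H$.

Let $z_{(r)}$ be the $r$-th largest of $z_1,\dots,z_k$. A uniformly random set of $\lceil k/r\rceil$ indices contains one of the $r$ largest with probability at least $1-1/e$. By exchangeability, $Ez_{(r)}\le C(k/r)^H$. The left side of \eqref{qv} is thus at most
\[
\sum_{j\ge0:\,2^j\le k}2^{j/2}Ez_{(2^j)}\le Ck^H\sum_{j\ge0}2^{j(1/2-H)},
\]
which proves \eqref{qv}.

Let $\mathcal A$ consist of $0$ and the numbers $\delta(1+\delta)^i$, $i\ge0$, up to the first one above $Z/\delta^2$. Round each rise $m_i$ and each fall $m_i-s_i$ at random to a neighbouring point of $\mathcal A$, independently and preserving the mean. Values above the largest point are truncated.

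Given $\theta$, the chain repeats three phases. It idles for an exponential time of mean $1$, with deficit rate $0$. It then performs a rise, and then a fall. Each of these two phases consists of $\lceil\delta^{-2}\rceil$ identical exponential stages, with total mean duration $\delta$. Its deficit rate is plus or minus the rounded size divided by $\delta$. The size of the rise is drawn from its marginal law under $\theta$, and the size of the fall from its conditional law given the rounded rise. The chain has at most $1+2|\mathcal A|\lceil\delta^{-2}\rceil$ states, which is $O(\log Z)$ for fixed $\delta$. If $S$ is its stationary deficit, our model is $\delta^HS(\cdot/\delta)$.

A test at scale $2^k$ involves $S$ over a duration $T$ of order $2^k/\delta$, with $|c|T\le CT^H$. With probability $1-O(\delta)$, the chain is idle at times $0$ and $T$, and none of the first $\lceil2T\rceil$ bursts is truncated. Given the bursts, the errors in the untruncated rises and falls are independent and centred, with variances at most $C\delta^2(1+z_i^2)$. By Doob's inequality and \eqref{qv}, their accumulated effect has mean at most $C\delta T^H$.

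Burst $i$ occurs at time $i+o(T)$, uniformly for $i\le2T$. The number $N$ of bursts completed by time $T$ is independent of the sequence $(s_i,m_i)$, and $N=T+o(T)$. Therefore
\[
S(T)=\Sigma_N+o(T^H),\qquad M^S(c,T)=M_N(c)+o(T^H).
\]
By the definition of a burst representation and by self-similarity, the tests are passed for a small fixed $\delta$. Lemma \ref{tests} gives (a).

Clearly (a) and (b) exclude each other. Steps 2 and 3 show that the failure of (b), the existence of a burst representation, and (a) are equivalent.

\emph{Step 4: the two criteria.} For a stable L\'evy motion, the increments and suprema over the unit intervals are i.i.d.\ pairs, and they form a burst representation. So (a) holds.

Suppose finally that $E|Y(1)|^{1/H}<\infty$ and that a burst representation exists. Put $\bar s=E[s_1\mid\theta]$. As $1<1/H<2$, the Marcinkiewicz--Zygmund strong law, applied given $\theta$, shows that $(\Sigma_k-k\bar s)/k^H\to0$ almost surely. But $\Sigma_k/k^H$ has the law of $Y(1)$ for every $k$. Tightness forces $\bar s=0$, and then $Y(1)=0$ almost surely. So (b) holds whenever $0<E|Y(1)|^{1/H}<\infty$. \hfill$\square$

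\begin{thebibliography}{99}
\bibitem{dobrian} F. Dobrian \emph{et al.}, ``Understanding the impact of video quality on user engagement,'' in \emph{Proc. ACM SIGCOMM}, 2011.
\bibitem{leland} W. E. Leland, M. S. Taqqu, W. Willinger and D. V. Wilson, ``On the self-similar nature of Ethernet traffic (extended version),'' \emph{IEEE/ACM Trans. Netw.}, vol. 2, 1994.
\bibitem{ye} Z. Ye, R. El-Azouzi, T. Jimenez and Y. Xu, ``Computing quality of experience of video streaming in network with long-range-dependent traffic,'' arXiv:1412.2600, 2014.
\bibitem{andersen} A. T. Andersen and B. F. Nielsen, ``A Markovian approach for modeling packet traffic with long-range dependence,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 16, 1998.
\bibitem{parandeh} A. ParandehGheibi \emph{et al.}, ``Avoiding interruptions: QoE trade-offs in block-coded streaming media applications,'' arXiv:1001.1937, 2010.
\bibitem{xu} Y. Xu \emph{et al.}, ``Analysis of buffer starvation with application to objective QoE optimization of streaming services,'' arXiv:1108.0187, 2011.
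\bibitem{norros} I. Norros, ``A storage model with self-similar input,'' \emph{Queueing Syst.}, vol. 16, 1994.
\bibitem{taqqu} M. S. Taqqu and J. B. Levy, ``Using renewal processes to generate long-range dependence and high variability,'' in \emph{Dependence in Probability and Statistics}, Birkh\"auser, 1986.
\bibitem{mikosch} T. Mikosch, S. Resnick, H. Rootz\'en and A. Stegeman, ``Is network traffic approximated by stable L\'evy motion or fractional Brownian motion?'' \emph{Ann. Appl. Probab.}, vol. 12, 2002.
\bibitem{robert} S. Robert and J.-Y. Le Boudec, ``New models for pseudo self-similar traffic,'' \emph{Perform. Eval.}, vol. 30, 1997.
\bibitem{feldmann} A. Feldmann and W. Whitt, ``Fitting mixtures of exponentials to long-tail distributions to analyze network performance models,'' \emph{Perform. Eval.}, vol. 31, 1998.
\bibitem{grossglauser} M. Grossglauser and J.-C. Bolot, ``On the relevance of long-range dependence in network traffic,'' \emph{IEEE/ACM Trans. Netw.}, vol. 7, 1999.
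\bibitem{finesso} L. Finesso, A. Grassi and P. Spreij, ``Approximation of stationary processes by hidden Markov models,'' arXiv:math/0606591, 2006.
\bibitem{hajek} B. Hajek and L. He, ``On variations of queue response for inputs with the same mean and autocorrelation function,'' \emph{IEEE/ACM Trans. Netw.}, vol. 6, 1998.
\bibitem{clegg} R. G. Clegg, ``Markov-modulated on/off processes for long-range dependent internet traffic,'' arXiv:cs/0610135, 2006.
\bibitem{kipnis} C. Kipnis and S. R. S. Varadhan, ``Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions,'' \emph{Comm. Math. Phys.}, vol. 104, 1986.
\bibitem{maxwell} M. Maxwell and M. Woodroofe, ``Central limit theorems for additive functionals of Markov chains,'' \emph{Ann. Probab.}, vol. 28, 2000.
\bibitem{hochman} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol. 180, 2014.
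\bibitem{tao} T. Tao, ``The logarithmically averaged Chowla and Elliott conjectures for two-point correlations,'' \emph{Forum Math. Pi}, vol. 4, 2016.
\bibitem{kallenberg} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.
\end{thebibliography}

\end{document}
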